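# Complexity of the trajectory boundedness problem for chains of identical LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Jungers showed that boundedness of the trajectories of a rational Linear Time Invariant (LTI) system is decidable in time polynomial in the bit size of its matrix. We show that this does not extend to chains of $N$ identical subsystems with nearest-neighbour coupling, that is, to block tridiagonal Toeplitz matrices specified by their three blocks. For a fixed, sufficiently large block size, in continuous and in discrete time, we prove three lower bounds. Boundedness for one length $N$, written in binary, is coNP-hard. Boundedness for every length is undecidable. The existence of one bound valid for all lengths is $\Sigma^0_2$-complete, even if every finite chain is promised to be asymptotically stable. In contrast, exponential stability uniform in the length is decidable for all block sizes.

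## I. Introduction

We ask how far the polynomial-time test of Berger and Jungers [1] for boundedness of LTI trajectories can be improved when the system is large but has a short description. We study a basic case: a chain of $N$ copies of one subsystem, each coupled to its two neighbours.

Such chains model vehicle platoons [2] and finite difference schemes on an interval [3]–[5]. Their matrix is specified by three blocks and $\log_2N$ further bits, whereas the running time of the test in [1] is polynomial in $N$. Moreover, one usually wants a guarantee for all $N$ at once, since the length of the platoon, or the mesh, is not fixed in advance. It is natural to hope that the Toeplitz structure would reduce these questions to a calculation on the three blocks. We prove that in general it does not.

A theme of [1] is that boundedness is more delicate than asymptotic stability, because of Jordan blocks on the stability boundary. For one explicit matrix, both questions turn out to be polynomial. For chains, the distinction changes the answer: uniform exponential stability is decidable, while neither uniform boundedness nor its failure is semidecidable. The cause is a sequence of stable eigenvalue pairs that behave more and more like Jordan blocks on the imaginary axis.

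*Objectives and methodology.* We encode a Diophantine equation in a chain, in four steps.

1. We build a penalty function of the length and the frequency that is small only if these two numbers encode a solution.
2. We build a feedback loop along the chain whose loss per round trip is governed by the penalty.
3. We estimate, uniformly in $N$, the trajectories of two weakly coupled copies of this loop.
4. We remove the special components at the ends of the chain, to obtain an exactly Toeplitz matrix.

*Comparison with the literature.* Boundedness is undecidable for switched linear systems [6], [7], and Lyapunov stability is undecidable for polynomial vector fields [8]. Our systems have no switching and no nonlinearity.

The closest lower bounds we know concern translation-invariant quantum spin chains. The ground energy problem is hard when the length is written in binary [9], and the spectral gap problem is undecidable [10]. Those results use a state space of dimension exponential in $N$ to store a computation. Here the dimension is linear in $N$. We know of no earlier hardness result for stability or boundedness in this setting.

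On the positive side, chains with a reflection symmetry and compatible boundary conditions can be analysed through periodic ones [11]. For finite difference schemes, the difficulty of characterizing boundedness uniformly in the dimension is pointed out in [5].

We borrow two ideas. Instability caused by repeated reflections between two boundaries was studied by Trefethen [4]. Testing integrality with trigonometric functions, and storing several integers in one real variable, go back to Richardson [12]; see also [13]. Those encodings use nested sines, whereas ours uses only the phases that a chain produces. Our decidability result is a short consequence of classical Toeplitz theory [14], included for contrast.

*Outline.* Section II states the results, and Section III collects preliminaries. Sections IV and V treat continuous and discrete time. The remaining proofs are in the Appendix.

*Notation.* Norms are Euclidean, except that $|a|=\max_j|a_j|$ for integer vectors. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $N$. We write $f\asymp g$ if $cg\le f\le Cg$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

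## II. Problem statement and main results

**Definition 1.** A *cell* of size $n$ is a triple $\mathbf A=(A_-,A_0,A_+)$ of rational $n\times n$ matrices. The *chain* of length $N\ge1$ is the matrix $T_N=T_N(\mathbf A)$ given by
$$(T_Nx)_k=A_-x_{k-1}+A_0x_k+A_+x_{k+1},\qquad 1\le k\le N,\quad x_0=x_{N+1}=0.$$

Let $\Gamma_c(T)=\sup_{t\ge0}\|\exp(Tt)\|$ and $\Gamma_d(T)=\sup_{t\in\mathbb Z_{\ge0}}\|T^t\|$. In the following problems, $\Gamma$ is $\Gamma_c$ in continuous time and $\Gamma_d$ in discrete time.

> **Problem 1.** Given $\mathbf A$ and $N$ in binary, decide whether $\Gamma(T_N)<\infty$.
>
> **Problem 2.** Given $\mathbf A$, decide whether $\Gamma(T_N)<\infty$ for every $N$.
>
> **Problem 3.** Given $\mathbf A$, decide whether $\sup_N\Gamma(T_N)<\infty$.

Recall that $\Pi^0_1$ consists of the complements of recursively enumerable (r.e.) sets. The class $\Sigma^0_2$ consists of the sets defined by a prefix $\exists\forall$ followed by a decidable predicate.

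**Theorem 1.** There is an integer $n$ such that, in continuous time and for cells of size $n$:

1. Problem 1 is coNP-hard;
2. Problem 2 is $\Pi^0_1$-complete;
3. Problem 3 is $\Sigma^0_2$-complete, and remains $\Sigma^0_2$-hard on cells for which every $T_N$ is asymptotically stable.

Items 1 and 2 also hold with asymptotic stability in place of boundedness.

**Theorem 2.** The same statement holds in discrete time.

Thus, unless P = NP, the dependence on $N$ in [1] cannot be improved from polynomial to polylogarithmic. No computable function of the cell bounds the first length at which boundedness fails. Finally, no system of finite, algorithmically checkable certificates is sound and complete for uniform boundedness, or for its failure.

The situation changes if a uniform decay rate is required.

**Theorem 3.** Given a cell of any size, one can decide whether there are $C,c>0$ with $\|\exp(T_Nt)\|\le C\exp(-ct)$ for all $N$ and $t\ge0$. The same holds with $T_N^t$, $t\in\mathbb Z_{\ge0}$, in place of $\exp(T_Nt)$.

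*Proof.* See Appendix G. ∎

## III. Preliminary results

For $P\in\mathbb Z[a_1,\dots,a_r]$ with $r\ge2$, and an integer $e\ge1$, let
$$\mathcal Z_e=\{a\in\mathbb Z^r:\ P(a)=0,\ a_1=e\}.$$

**Proposition 4** (from [15]–[17]). For each of the following properties there is a polynomial $P$ that has it.

1. Deciding whether $\mathcal Z_e\neq\emptyset$ is NP-hard. Moreover, for the values of $e$ produced by the reduction, a nonempty $\mathcal Z_e$ contains a point with $|a|\le e$.
2. The set $\{e:\mathcal Z_e=\emptyset\}$ is $\Pi^0_1$-hard.
3. The set $\{e: a_2\text{ is bounded on }\mathcal Z_e\}$ is $\Sigma^0_2$-hard.

*Proof.* See Appendix A. ∎

We work over $\mathbb Q(i)$ until the last step. Let $\mathcal S$ be the ring of proper rational functions over $\mathbb Q(i)$ without poles in $\operatorname{Re}s\ge0$. Let $\mathcal S_0$ consist of those that vanish at $s=\infty$ and at $s=1$. The zero at $1$ will serve in discrete time. Put
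$$w(s)=\frac{s}{1+s},\qquad \delta=\delta(\theta)=|w(i\theta)|^2=\frac{\theta^2}{1+\theta^2}\quad(\theta\in\mathbb R).$$

**Lemma 5** (Flat low-pass filters). For every $k\ge1$ there is $b_k\in\mathcal S_0$ with $b_k(0)=1$, $b_k'(0)=-4$, and
$$1-|b_k(i\theta)|^2\asymp\delta^k\quad(\theta\in\mathbb R),\qquad |b_k(s)|\le1-c\operatorname{Re}s\quad(0\le\operatorname{Re}s\le1).$$

*Proof.* See Appendix B. ∎

Let $\mathcal F$ consist of the functions $\exp(st)$, $t\ge0$, and $\big(\frac{1+s}{1-s}\big)^t$, $t\in\mathbb Z_{\ge0}$. They are bounded by $1$ on $\operatorname{Re}s\le0$.

**Definition 2.** Consider a family, indexed by $N$, of systems $\dot x=Fx+Gu$, $y=Hx$. It is *regular* if for each $\sigma_0>0$ there is $C$ with the following property. For all large $N$, with $\sigma=\sigma_0/N$, some Hermitian form $V$ satisfies, along all trajectories,
$$\|x\|^2\le V(x)\le C\|x\|^2,\qquad \dot V+2\sigma V+\|y\|^2\le C\|u\|^2.$$

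**Lemma 6.** A fixed system with $F$ Hurwitz is regular. So is a cascade of $N$ copies of a minimal realization of $g\in\mathcal S_0$, provided $|g(i\theta)|\le1$ for all $\theta$. Series and parallel connections of a fixed number of regular families are regular.

Suppose that a family is regular and that the eigenvalues of $F$ lie in a fixed finite subset of $\operatorname{Re}s<0$. Put $R(s)=(sI-F)^{-1}$. Then, for each $\sigma_0>0$ and all large $N$:

- (a) $\|\Psi(F)\|\le C$ for all $\Psi\in\mathcal F$;
- (b) for all unit vectors $\xi$, the functions $HR(s)\xi$ and $\xi^*R(s)G$ have $L^2$ norm at most $C$ on the line $\operatorname{Re}s=-\sigma$;
- (c) for $\operatorname{Re}s\ge0$, we have $\|R(s)\|\le CN$ and $\|HR(s)\|,\|R(s)G\|\le C\sqrt N$.

*Proof.* See Appendix C. ∎

## IV. Proof of Theorem 1

Fix a polynomial $P$ in $r\ge2$ variables, of degree at most $D$, where $D\ge2$. We construct cells of a fixed size whose entries are fixed polynomials in $1/e$. The auxiliary constants of the construction depend only on $P$. The reductions therefore need only their existence.

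### A. Step 1: Encoding integers in the length and the frequency

Let $\mathcal E$ be the set of finite sums
$$E(N,\delta)=\sum_\alpha c_\alpha(\delta)\exp(N\psi_\alpha(\delta)),\tag{1}$$
where $c_\alpha,\psi_\alpha\in\mathbb Q(i)[\delta]$, $\psi_\alpha(0)=0$, and $\operatorname{Re}\psi_\alpha\le0$ on $[0,1]$. This is a ring closed under complex conjugation. Each of its elements is bounded on $N\ge1$, $\delta\in[0,1]$.

Set $\ell=r+3$, $m=2\ell+3$ and $Q=m!$. For real $\varphi$, write $\langle\varphi\rangle=-i(\exp(i\varphi)-1)$. For $N\ge1$ and $0<\delta<1$, define
$$\varphi_j=N\delta^{m-j}\quad(0\le j<m),\qquad \tau=\frac{1-\exp(-\delta\varphi_0)}{\delta},$$
$$\chi_j=\frac{\varphi_{\ell+j}}{m-\ell-j},\qquad y_j=\frac{\langle\chi_j\rangle}{\delta}\qquad(1\le j\le\ell).$$
We will force $\tau\approx2\pi$ and $y_j\approx2\pi a_j$ for $j\le r$, with integers $a_j$. The tests that do this are
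$$\begin{aligned}
f_1&=\tau-6-\sin\chi_{r+2}, & f_2&=\delta^{-\ell}\langle\varphi_0\rangle,\\
f_3&=\delta^{-2\ell}\Big(\frac{\delta Q\langle\varphi_1/Q\rangle}{m-1}-\frac{\langle\varphi_0\rangle}{m}\Big), & f_4&=\tau^DP(y_1/\tau,\dots,y_r/\tau),\\
f_{4+j}&=\delta y_j^{2D}\quad(1\le j\le r+1).
\end{aligned}$$
Note that $f_4$ is a polynomial in $\tau,y_1,\dots,y_r$. Put
$$\Pi_e=\delta+|y_1/e-\tau|^2+\sum_{j=1}^{r+5}|f_j|^2,\qquad
\Pi_e'=\Pi_e+\sin^2\chi_{r+3}+|1-y_2\sin\chi_{r+3}|^2.$$

Call $(e,a,X,N)$ *admissible* if $a\in\mathcal Z_e$, $X$ is a multiple of $Q$ with $X\ge|a|^{4D}$, and $|N-2\pi X^m|\le1$. The length $N$ need not contain any information about $a$ beyond its size. This is what makes Problem 1 accessible.

**Lemma 7.** The following hold, with constants depending only on $P$.

1. There is a rational $c_0>0$ such that, whenever $\Pi_e(N,\delta)\le c_0/e^2$, some $a\in\mathcal Z_e$ satisfies $|y_2-2\pi a_2|\le1$.
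2. For every admissible $(e,a,X,N)$ there is $\lambda=O(1/X)$ such that, on the *window* $|X\delta-1-\lambda|\le X^{1-m}$,
$$N\delta^m=2\pi+O(1/X),\qquad \Pi_e=O(1/X).$$
If $a_2\ne0$, then also $\Pi_e'=(2\pi a_2)^{-2}+O(1/X)$ on the window.

*Proof.* See Appendix D. ∎

From now on, $\Phi_e$ denotes one of two *penalties*:
$$\text{(I)}\quad\Phi_e=\Pi_e-c_0/e^2,\qquad\qquad\text{(II)}\quad\Phi_e=\Pi'_e.$$
Choose $M\ge1$ such that $\delta^M\Phi_e$ is a polynomial in $1/e$ with coefficients in $\mathcal E$. Choose a rational $\varepsilon>0$ such that
$$E_e=1-\varepsilon\delta^M\Phi_e\in[\tfrac12,\tfrac32]\qquad\text{for all }e,N,\delta.$$

### B. Step 2: Realizing the penalty as a loop gain

Put $K=M+m+1$ and $b=b_K$.

**Lemma 8.** There are an integer $\nu\ge1$, a filter $d\in\mathcal S_0$, and finitely many filters $g_\alpha\in\mathcal S_0$ and $p_\alpha\in\mathcal S$ with the following properties. The $p_\alpha$ are polynomials in $1/e$ with coefficients in $\mathcal S$, and the other data do not depend on $e$. We have
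$$|g_\alpha(i\theta)|\le1,\qquad d(0)=-1,\qquad |d(i\theta)|=1-O(\delta^{M+1}).$$
The function $L_N=d\,b^{N+1}\sum_\alpha p_\alpha g_\alpha^N$ satisfies $L_N(0)<0$ and, uniformly in $e,N,\theta$,
$$|L_N(i\theta)|\le E_e(N,\delta),\tag{2}$$
$$L_N(i\theta)=(d\,b^{(\nu+1)N+1})(i\theta)\,E_e(N,\delta)+O(\delta^{M+1}).\tag{3}$$

*Proof.* See Appendix E. ∎

The phase of $b^N$ rotates much faster than the phases $\varphi_j$. Hence each window contains a resonance.

**Lemma 9.** Consider a sequence of admissible quadruples with $X\to\infty$. For large $X$ there is $\theta_*\asymp X^{-1/2}$ such that $\delta_*=\delta(\theta_*)$ lies in the window and
$$L_N(i\theta_*)=1-\eta\in\mathbb R,\qquad \eta=\varepsilon\delta_*^M\big(\Phi_e(N,\delta_*)+O(1/X)\big)\to0.$$
Moreover, with $\gamma=4(\nu+1)$, we have $L_N(i\theta_*+z/N)\to\exp(-\gamma z)$ locally uniformly in $z\in\mathbb C$.

*Proof.* See Appendix F. ∎

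By Cauchy's estimates, Lemma 9 implies that, uniformly for $|z|=O(|\eta|)$,
$$1-L_N(i\theta_*+z/N)=\eta+(\gamma+o(1))z,\qquad L_N'(i\theta_*+z/N)=-(\gamma+o(1))N.\tag{4}$$

We now build a network with this loop gain. All signals take values in $\mathbb C^2$, and scalar filters act on both components. Put
$$\kappa=w^{2M},\qquad J=\begin{pmatrix}1&0\\ \kappa&1\end{pmatrix},\qquad\text{so that }|\kappa(i\theta)|=\delta^M.$$
The network consists of:

- forward filters $u_{\alpha,k}=g_\alpha u_{\alpha,k-1}$ for $1\le k\le N$, with $u_{\alpha,0}=u$;
- a right end filter $v_{N+1}=\sum_\alpha bp_\alpha u_{\alpha,N}$;
- backward filters $v_k=bv_{k+1}$ for $1\le k\le N$;
- a left end filter $y=dJv_1$.

Use minimal realizations over $\mathbb Q(i)$ for $g_\alpha$ and $b$, and Hurwitz realizations for the end filters. Realize the coefficients of the powers of $1/e$ in $bp_\alpha$ separately, so that $e$ enters only through output weights.

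Let $(F,G,H)$ be the resulting system from $u$ to $y$. Its transfer matrix is $\mathbf L=L_NJ$, and Lemma 6 applies to it for each fixed $e$. Closing the loop by $u=y$ gives the matrix $S_N=F+GH$.

### C. Step 3: Analysis of the closed loop

We use the standard identities $\det(sI-S_N)=\det(sI-F)\,(1-L_N(s))^2$ and
$$(sI-S_N)^{-1}=R+RG\,Y\,HR,\qquad
Y=(I-\mathbf L)^{-1}=\frac{I}{1-L_N}+\frac{\kappa L_N}{(1-L_N)^2}\begin{pmatrix}0&0\\1&0\end{pmatrix}.\tag{5}$$

**Lemma 10.**

1. If $\Phi_e>0$ everywhere, then every $S_N$ is Hurwitz.
2. For penalty (I), there is an integer $X_0\ge1$, depending only on $P$, such that $S_N$ has an eigenvalue with positive real part whenever $(e,a,X,N)$ is admissible and $X\ge X_0$.

*Proof.* In case 1, (2) gives $|L_N(i\theta)|<1$ for $\theta\ne0$. Also $L_N(0)<0$ and $L_N(\infty)=0$. By the maximum principle, $1-L_N$ has no zero in $\operatorname{Re}s\ge0$.

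For case 2, it suffices to show that every admissible sequence with $X\to\infty$ eventually has such an eigenvalue. Since $e^2\le X^{1/4}$, Lemmas 7 and 9 give
$$\eta=\varepsilon\delta_*^M\big(-c_0/e^2+O(1/X)\big)<0.$$
On the circle with centre $|\eta|/\gamma$ and radius $|\eta|/(2\gamma)$, we have $|\eta+\gamma z|=|\eta|/2$. By (4) and Rouché's theorem, $1-L_N(i\theta_*+z/N)$ vanishes inside this circle, which lies in $\operatorname{Re}z>0$. ∎

The double pole in (5) plays the role of a Jordan block. The next two lemmas show that uniform boundedness depends on whether the loss $\varepsilon\delta^M\Phi_e$ dominates the coupling $\delta^M$.

**Lemma 11.** Fix $e$, and suppose that $\inf_{N,\delta}\Phi_e>0$. Then $\sup_N\sup_{\Psi\in\mathcal F}\|\Psi(S_N)\|<\infty$.

*Proof.* Each $S_N$ is Hurwitz, so we may ignore finitely many $N$. Write $L=L_N$. In the right half-plane, $|L|\le C|b|^N$. By Lemma 5, we can therefore choose $\sigma_0$ so that $|L|\le\frac12$ on $\operatorname{Re}s=\sigma=\sigma_0/N$, for all large $N$.

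The function
$$\mu=\operatorname{Re}\frac{1+L}{1-L}=\frac{1-|L|^2}{|1-L|^2}$$
is nonnegative, bounded and harmonic in the right half-plane, and continuous up to its boundary. It is at most $3$ on $\operatorname{Re}s=\sigma$.

The second term of the resolvent in (5) is $O(|s|^{-2})$ at infinity. Cauchy's formula thus gives
$$\Psi(S_N)=\Psi(F)+\frac1{2\pi}\int_{\mathbb R}(\Psi\,RG\,Y\,HR)(i\theta)\,d\theta.$$
The first term is bounded by Lemma 6(a).

To bound the integral, take unit vectors $\xi,\xi'$, and let $\Xi(s)$ be the product of an entry of $\xi^*R(s)G$ and an entry of $HR(s)\xi'$. By Lemma 6(b) and Cauchy–Schwarz, $\int|\Xi(-\sigma+i\theta)|\,d\theta\le C$. Now represent $\Xi$ as the Poisson integral of its values on $\operatorname{Re}s=-\sigma$. Fubini's theorem and the Poisson representation of $\mu$ give
$$\int|\Xi(i\theta)|\,\mu(i\theta)\,d\theta\le\int|\Xi(-\sigma+i\theta)|\,\mu(\sigma+i\theta)\,d\theta\le C.\tag{6}$$

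By (2) and the hypothesis, $|\kappa|\le C(1-|L|^2)$ on the imaginary axis. The off-diagonal entry of $Y$ is therefore at most $C\mu$ in modulus there, and (6) bounds its contribution.

For the diagonal entries, put $L^\#(s)=\overline{L(-\bar s)}$. On the imaginary axis,
$$\frac1{1-L}=\mu-\frac{L^\#}{1-L^\#}.$$
The contribution of $\mu$ is again bounded by (6). The last fraction is holomorphic in $\operatorname{Re}s\le0$ and has modulus at most $1$ on $\operatorname{Re}s=-\sigma$. Moving its integral to that line bounds its contribution by $\int|\Xi(-\sigma+i\theta)|\,d\theta\le C$. ∎

**Lemma 12.** Use penalty (II), fix $e$, and suppose that $a_2$ is unbounded on $\mathcal Z_e$. Then there are lengths $N_j$ and points $s_j\to0$, with $\operatorname{Re}s_j>0$, such that
$$\operatorname{Re}s_j\,\|(s_jI-S_{N_j})^{-1}\|\to\infty.$$

*Proof.* Fix $a\in\mathcal Z_e$ with $a_2\neq0$, put $\beta=(2\pi a_2)^{-2}$, and let $X\to\infty$ through admissible quadruples. By Lemmas 7 and 9, $\eta=\varepsilon\delta_*^M(\beta+o(1))>0$.

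Evaluate everything at $s_*=i\theta_*+\eta/N$. By (4), $1-L_N=(1+\gamma+o(1))\eta$. Also $|\kappa|=(1+o(1))\delta_*^M$. Hence, for large $X$,
$$\|Y\|\ge\frac{c}{\beta\eta},$$
with $c$ independent of $a$.

Since $J(s_*)\to I$ and $J'(s_*)$ is bounded, (4) also gives $\mathbf L'=-\gamma N(I+o(1))$. On the other hand, $\mathbf L'=-HR^2G$, so
$$\mathbf L'\,Y\,\mathbf L'=HR\,(RG\,Y\,HR)\,RG.$$
Lemma 6(c) now yields $\|RG\,Y\,HR\|\ge cN\|Y\|$. By (5),
$$\operatorname{Re}s_*\,\|(s_*I-S_N)^{-1}\|\ge\frac\eta N\Big(\frac{cN}{\beta\eta}-CN\Big)=\frac c\beta-o(1).$$
Finally, let $|a_2|\to\infty$, choosing $X$ large enough for each $a$. ∎

### D. Step 4: Removing the end filters

**Lemma 13.** There is a cell over $\mathbb Q(i)$, of fixed size and with entries polynomial in $1/e$, such that
$$T_N\ \text{ is similar to }\ \begin{pmatrix}U&0&0\\ *&S_N&0\\ *&*&U'\end{pmatrix}.\tag{7}$$
The similarity, its inverse and the starred blocks are bounded uniformly in $N$. The matrices $U,U'$ are block diagonal, with blocks drawn from two fixed Hurwitz matrices.

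*Proof.* Let $(F_{\rm r},G_{\rm r},H_{\rm r})$ and $(F_{\rm l},G_{\rm l},H_{\rm l})$ be the end filters. Cell $k$ contains the forward and backward filters of index $k$, together with:

- two copies of the right end filter, with states $q_k,\tilde q_k$, driven by $(u_{\alpha,k})_\alpha$ and $(u_{\alpha,k-1})_\alpha$ respectively;
- two copies of the left end filter, with states $q'_k,\tilde q'_k$, driven by $v_k$ and $v_{k+1}$ respectively.

Feed the backward filter of cell $k$ with
$$v_{k+1}+H_{\rm r}(q_k-\tilde q_{k+1}),$$
and its forward filters with
$$u_{\alpha,k-1}+H_{\rm l}(q'_k-\tilde q'_{k-1}).$$
All variables with an index outside $\{1,\dots,N\}$ are now zero. These rules are the same in every cell and involve only neighbours, so they define a chain.

Take three groups of coordinates.

1. The differences $q_k-\tilde q_{k+1}$ for $k<N$, and $q'_k-\tilde q'_{k-1}$ for $k>1$. The two filters in each difference have the same input, so these coordinates evolve autonomously under $F_{\rm r}$ or $F_{\rm l}$.
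2. The forward and backward states, together with $q_N$ and $q'_1$. When the first group vanishes, these evolve under $S_N$.
3. All the $\tilde q_k$ and $\tilde q'_k$. In the new coordinates, they do not influence the other groups.

This proves (7). The uniform bounds hold because the change of coordinates only subtracts disjoint pairs of states. ∎

By (7), $T_N$ and $S_N$ have the same eigenvalues in $\operatorname{Re}s\ge0$. The norms of $\exp(Ut)$ and $\exp(U't)$ decay exponentially, uniformly in $N$. Variation of constants then gives
$$\sup_N\Gamma_c(T_N)<\infty\iff\sup_N\Gamma_c(S_N)<\infty.\tag{8}$$

To obtain rational cells, replace each entry $x+iy$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. This preserves sums, products, norms and the Toeplitz structure. It only adds the complex conjugates to the spectrum.

### E. Conclusion of the proof

For items 1 and 2, use penalty (I). If $\mathcal Z_e=\emptyset$, Lemma 7 gives $\Phi_e>0$, so every $T_N$ is Hurwitz. If $\mathcal Z_e\ne\emptyset$, Lemma 10 gives a length for which $T_N$ has an eigenvalue with positive real part. With Proposition 4(2), this proves $\Pi^0_1$-hardness of Problem 2. Membership in $\Pi^0_1$ holds because each length is decidable.

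For Problem 1, take $P$ from Proposition 4(1). Given $e$, put $X=QX_0e^{4D}$ and compute an integer $N$ within distance $1$ of $2\pi X^m$. The cell and $N$ are computable in time polynomial in $\log e$. If $\mathcal Z_e=\emptyset$, then $T_N$ is Hurwitz. Otherwise, $(e,a,X,N)$ is admissible for some $a$, and $T_N$ has an eigenvalue with positive real part. This proves item 1. Both arguments apply equally to asymptotic stability.

For item 3, take $P$ from Proposition 4(3) and use penalty (II). Since $\Phi_e\ge\delta>0$, every $T_N$ is Hurwitz.

Suppose that $a_2$ is bounded on $\mathcal Z_e$. We claim that $\inf\Phi_e>0$. Otherwise $\Pi'_e\to0$ along some sequence. Along it, $y_2$ is eventually bounded by Lemma 7(1), while $\sin\chi_{r+3}\to0$ and $y_2\sin\chi_{r+3}\to1$, which is impossible. Lemma 11 and (8) now give uniform boundedness.

Suppose instead that $a_2$ is unbounded. The Laplace transform gives $\operatorname{Re}s\,\|(sI-S_N)^{-1}\|\le\Gamma_c(S_N)$ for $\operatorname{Re}s>0$. Lemma 12 and (8) therefore exclude uniform boundedness. This proves $\Sigma^0_2$-hardness.

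For membership, uniform boundedness says that some integer $C$ satisfies $\|\exp(T_Nt)\|\le C$ for all $N$ and all rational $t\ge0$. A violation of such an inequality is semidecidable, so this is a $\Sigma^0_2$ statement.

Padding with decoupled stable states gives the three constructions a common size $n$. ∎

## V. Proof of Theorem 2

We pass to discrete time with the Cayley transform
$$\widehat T=(I+T)(I-T)^{-1}=2(I-T)^{-1}-I.$$
In general this transform destroys the band structure. It preserves it here because all our filters vanish at $s=1$.

Let $(F_0,G_0,H_0)$ be the direct sum of the filters in one cell of Lemma 13. Then
$$T_N=I\otimes F_0+(I\otimes G_0)\,W_N\,(I\otimes H_0),$$
where the wiring matrix $W_N$ is block tridiagonal Toeplitz. With $R_0=(I-F_0)^{-1}$, we have $H_0R_0G_0=0$. Direct multiplication then shows that
$$(I-T_N)^{-1}=I\otimes R_0+(I\otimes R_0G_0)\,W_N\,(I\otimes H_0R_0).$$
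Hence $\widehat T_N$ is the chain of another cell of the same size, again with entries polynomial in $1/e$.

The map $s\mapsto(1+s)/(1-s)$ sends the open left half-plane to the open unit disc, and the open right half-plane to its exterior. The reductions for items 1 and 2 therefore carry over.

For item 3, all $\widehat T_N$ have spectral radius below $1$. They are block triangular in the coordinates of (7), with diagonal blocks $\widehat U,\widehat S_N,\widehat U'$. Their off-diagonal blocks are bounded uniformly in $N$, because $\|\widehat T_N\|\le C$. Discrete variation of constants gives
$$\sup_N\Gamma_d(\widehat T_N)<\infty\iff\sup_N\Gamma_d(\widehat S_N)<\infty.$$

If $a_2$ is bounded on $\mathcal Z_e$, the right-hand side holds by Lemma 11. For the converse, put $z=(1+s)/(1-s)$. Then
$$(sI-S_N)^{-1}=\frac{(I+\widehat S_N)(zI-\widehat S_N)^{-1}}{1-s}.$$
Expanding in powers of $1/z$ gives
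$$\|(sI-S_N)^{-1}\|\le\frac{2\,\Gamma_d(\widehat S_N)}{|1-s|\,(|z|-1)}.$$
As $s\to0$ in the right half-plane, $|z|-1\sim2\operatorname{Re}s$. Thus Lemma 12 excludes uniform boundedness when $a_2$ is unbounded.

The passage to real cells, the padding and the membership statements are as before. ∎

## VI. Conclusions

The polynomial-time decidability of LTI boundedness depends on the matrix being written out in full. For chains of identical cells of a fixed large size, the problem is coNP-hard for one length and undecidable for all lengths. Uniform boundedness is $\Sigma^0_2$-complete, although uniform exponential stability is decidable.

We have not tried to minimize the cell size, and our lower bounds do not cover scalar or small cells. Finding the smallest size at which they hold remains open, as does the exact complexity of Problem 1.

## Appendix

### A. Proof of Proposition 4

Given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether $\alpha x^2+\beta y=\gamma$ has a solution in nonnegative integers [15]. The polynomial $[u,v]=(u+v)^2+u$ is injective on $\mathbb Z_{\ge0}^2$. Encode the instance by $e=[\alpha,[\beta,\gamma]]$, and take
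$$P=(a_1-[\alpha',[\beta',\gamma']])^2+(\alpha'x^2+\beta'y-\gamma')^2.$$
Here $x$ is an integer unknown, and each of $\alpha',\beta',\gamma',y$ is a sum of four squares of integer unknowns. A solution with $a_1=e$ has $(\alpha',\beta',\gamma')=(\alpha,\beta,\gamma)$, and all its unknowns are at most $e$ in absolute value. This proves item 1.

By the Davis–Putnam–Robinson–Matiyasevich theorem [16], every r.e. subset of $\mathbb Z^k$ is the projection of the integer zero set of an integer polynomial. For item 2, apply this to the halting set. For item 3, apply it to $\{(e,k):k\in W_e\}$, where $W_1,W_2,\dots$ is a standard enumeration of the r.e. subsets of $\mathbb Z_{\ge0}$. The set of $e$ for which $W_e$ is finite is $\Sigma^0_2$-complete [17]. ∎

### B. Proof of Lemma 5

We use the impedance of a ladder circuit: $Z_0=1$ and $Z_{k+1}=(s^{-1}+Z_k)^{-1}$. By induction, $Z_k\in\mathcal S$, $Z_k(\infty)=1$, and $\operatorname{Re}Z_k>0$ on $\{\operatorname{Re}s\ge0\}\setminus\{0\}$. For $k\ge1$, we also have $Z_k=s+O(s^2)$ at $0$, and hence $|Z_k(i\theta)|^2\asymp\delta$.

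On the imaginary axis, $\operatorname{Re}Z_{k+1}=|Z_{k+1}|^2\operatorname{Re}Z_k$. Thus $\operatorname{Re}Z_k(i\theta)\asymp\delta^k$. Put
$$b_k=\frac{1-s}{1+s}\cdot\frac{1-Z_k}{1+Z_k}.$$
Then $b_k\in\mathcal S_0$, $b_k(0)=1$ and $b_k'(0)=-4$. On the axis,
$$1-|b_k|^2=\frac{4\operatorname{Re}Z_k}{|1+Z_k|^2}\asymp\delta^k.$$
In the right half-plane, $|b_k|^2\le1-4\operatorname{Re}s/|1+s|^2$. This gives the last estimate for bounded $|s|$. For large $|s|$, it follows from $b_k(\infty)=0$. ∎

### C. Proof of Lemma 6

For a fixed Hurwitz system, the Lyapunov equation gives a positive definite form $W$ with $\dot W\le-\|x\|^2+C\|u\|^2$. A fixed multiple of $W$ proves regularity. For series and parallel connections, take weighted sums of the forms of the components.

For the cascade, we use the bounded real lemma [18]: a minimal realization of a stable $g$ with $|g(i\theta)|\le1$ has a positive definite form $V_0$ with $\dot V_0\le|u|^2-|y|^2$. Put $V_1=V_0+(4\sigma_0\|V_0\|/N)W$. For large $N$,
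$$\dot V_1+2\sigma V_1\le\rho|u|^2-|y|^2,\qquad\text{with }\rho=1+C/N.$$
If $x_k$ is the state of stage $k$, the inequalities for $V=\sum_k\rho^{N-k}V_1(x_k)$ telescope:
$$\dot V+2\sigma V\le\rho^N|u_0|^2-|u_N|^2.$$
Since $\rho^N$ is bounded, a fixed multiple of $V$ proves regularity.

Now consider a regular family. The matrix $F$ is dissipative for the inner product defined by $V$. Its exponential and its Cayley transform are contractions for that inner product, which proves (a).

Taking $u=0$ gives
$$\|\exp(Ft)\|\le C\exp(-\sigma t),\qquad\int_0^\infty\exp(2\sigma t)\,\|H\exp(Ft)\xi\|^2\,dt\le C.$$
Taking $x(0)=0$ gives
$$\exp(2\sigma t)\|x(t)\|^2\le C\int_0^t\exp(2\sigma t')\|u(t')\|^2\,dt'.$$
By duality, $\int_0^\infty\exp(2\sigma t)\,\|\xi^*\exp(Ft)G\|^2\,dt\le C$.

For large $N$, the matrix $F+\sigma I$ is Hurwitz, so Plancherel's theorem gives (b). The formula $R(s)=\int_0^\infty\exp(-st)\exp(Ft)\,dt$ and Cauchy–Schwarz give (c). ∎

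### D. Proof of Lemma 7

Let $\tilde\varphi\in(-\pi,\pi]$ be the residue of $\varphi$ modulo $2\pi$. We use
$$|\langle\varphi\rangle|\ge\tfrac2\pi|\tilde\varphi|,\qquad|\langle\varphi\rangle-\tilde\varphi|\le\tfrac12\tilde\varphi^2.$$

*Item 1.* Suppose that $\Pi_e\le c_0/e^2$, where $c_0\le\frac14$ will be chosen small. Then $\delta\le c_0$ and all $|f_j|\le\frac12$.

From $f_1$ we get $4.5\le\tau\le7.5$. Hence $\varphi_0=-\delta^{-1}\log(1-\delta\tau)=\tau+O(\delta)$. Together with $f_2$, this gives
$$\varphi_0=2\pi(1+m\lambda)\ \text{ for some }\lambda=O(\delta^\ell),\qquad\tau=2\pi+O(\delta).$$

From $f_3$ we get $\langle\varphi_1/Q\rangle=O(\delta^{\ell-1})$. Thus $\varphi_1=2\pi(X+\zeta)$, with $X\in Q\mathbb Z$ and $\zeta=O(\delta^{\ell-1})$. Consequently,
$$\delta^{-1}=\varphi_1/\varphi_0=X+O(\delta^{\ell-1}).$$
Using $f_3$ again gives $\delta\zeta=(m-1)\lambda+O(\delta^{2\ell-1})$, and the same estimate holds for $\zeta/X$. Therefore
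$$\varphi_j=\varphi_0^{1-j}\varphi_1^j=2\pi X^j\big(1+(m-j)\lambda+O(\delta^{2\ell-1})\big).$$
Since $m-\ell-j$ divides $X$,
$$\chi_j\equiv2\pi X^{\ell+j}\lambda+O(\delta^{\ell-1-j})\pmod{2\pi}.$$
The error is $O(\delta^2)$ for $j\le r$, and $O(\delta)$ for $j=r+1$. So there are integers $a_1,\dots,a_r$ with
$$X\tilde\chi_j-\tilde\chi_{j+1}=2\pi a_j+O(\delta).$$

Put $B=\delta^{-1/(2D)}$. The tests $f_{4+j}$ give $|y_j|\le B$, and thus $\tilde\chi_j=O(\delta B)$, for $j\le r+1$. It follows that
$$y_j=2\pi a_j+O(\delta B^2)\qquad(j\le r),$$
where $\delta B^2\le\delta^{1/2}$. Hence
$$f_4=(2\pi)^DP(a)+O(\delta B^{D+1})=(2\pi)^DP(a)+O(\delta^{1/4}).$$
For small $c_0$, this forces the integer $P(a)$ to vanish, and also gives $|y_2-2\pi a_2|\le1$. Finally,
$$2\pi|a_1/e-1|\le|y_1/e-\tau|+O(\delta^{1/2})\le C\sqrt{c_0}/e.$$
For small $c_0$, independently of $e$, this forces $a_1=e$.

*Item 2.* Define digits $k_j=a_j$ for $j\le r$, and
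$$k_{r+1}=0,\qquad k_{r+2}=\Big\lfloor\frac X{2\pi}\arcsin(2\pi-6)\Big\rfloor,\qquad k_{r+3}=\Big\lfloor\frac X{2\pi}\arcsin\frac1{2\pi a_2}\Big\rfloor,$$
with $k_{r+3}=0$ if $a_2=0$. All digits are at most $X$ in absolute value. Put
$$\lambda=\sum_{j=1}^{\ell}k_jX^{-\ell-j-1}=O(X^{-\ell-1}).$$
Since $m-1=2\ell+2$, on the window we have
$$\varphi_j=2\pi X^j\big(1+(m-j)\lambda+O(X^{-2\ell-2})\big).$$

In particular, $\varphi_0$ and $\tau$ equal $2\pi+O(1/X)$. Moreover,
$$\langle\varphi_0\rangle=2\pi m\lambda+O(X^{-2\ell-2}),\qquad
\delta Q\langle\varphi_1/Q\rangle=2\pi(m-1)\lambda+O(X^{-2\ell-1}).$$
Thus $f_2$ and $f_3$ are $O(1/X)$.

For $1\le j\le\ell$,
$$\chi_j\equiv2\pi\Big(\frac{k_j}X+\frac{k_{j+1}}{X^2}+\dots+\frac{k_\ell}{X^{\ell-j+1}}\Big)+O(X^{-2})\pmod{2\pi}.$$
This gives $y_j=2\pi a_j+O(|a|^2/X)$ for $j\le r$. It also gives $y_{r+1}=O(1)$ and $f_1=O(1/X)$.

As $1\le|a|\le X^{1/(4D)}$, we obtain
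$$f_4=O(|a|^{D+1}/X),\qquad f_{4+j}=O(|a|^{2D}/X),\qquad y_1/e-\tau=O(|a|^2/X).$$
All these quantities are $O(X^{-1/2})$, so $\Pi_e=O(1/X)$.

If $a_2\ne0$, then $\sin\chi_{r+3}=(2\pi a_2)^{-1}+O(1/X)$ and $1-y_2\sin\chi_{r+3}=O(X^{-1/2})$. This gives the estimate for $\Pi'_e$. ∎

### E. Proof of Lemma 8

Write $E_e$ in the form (1). The $\psi_\alpha$ do not depend on $e$, and the $c_\alpha$ are polynomials in $1/e$.

On the imaginary axis, $\delta=w^2/(2w-1)$. Hence $c_\alpha(\delta)$ and $\exp\psi_\alpha(\delta)$ have Taylor expansions at $w=0$ with coefficients in $\mathbb Q(i)$. Truncating them gives polynomials $p_\alpha,h_\alpha$ in $w$, which belong to $\mathcal S$, such that
$$p_\alpha(i\theta)=c_\alpha(\delta)+O(\delta^{M+1}),\qquad h_\alpha(i\theta)=\exp\psi_\alpha(\delta)+O(\delta^{K+M+1}).$$
These estimates hold for all real $\theta$, because all the functions involved are bounded. They are uniform in $e$.

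We have $|h_\alpha|\le\exp(C\delta^K)$ and $|b|\le\exp(-c\delta^K)$ on the axis. Choose $\nu$ so large that
$$|b|^\nu\max(1,|h_\alpha|)\le\exp(-\delta^K)\quad\text{for all }\alpha,$$
and put $g_\alpha=b^\nu h_\alpha$. Both $g_\alpha$ and $b^\nu\exp\psi_\alpha$ then have modulus at most $\exp(-\delta^K)$. Therefore
$$|g_\alpha^N-b^{\nu N}\exp(N\psi_\alpha)|\le CN\delta^{K+M+1}\exp(-(N-1)\delta^K)\le C\delta^{M+1}.$$
Summing over $\alpha$ gives a constant $C_1$, independent of $e$ and $N$, with
$$\Big|\sum_\alpha p_\alpha g_\alpha^N-b^{\nu N}E_e\Big|\le C_1\delta^{M+1}.$$

Take $d=-b_{M+1}^{\nu'}$, with $\nu'$ so large that $|d(i\theta)|\le(1+2C_1\delta^{M+1})^{-1}$. Then (3) holds, and $L_N(0)=-E_e(N,0)<0$. Since $E_e\ge\frac12$,
$$|L_N(i\theta)|\le\frac{E_e+C_1\delta^{M+1}}{1+2C_1\delta^{M+1}}\le E_e.$$
This is (2). ∎

### F. Proof of Lemma 9

Choose $\theta_0>0$ with $\delta(\theta_0)=(1+\lambda)/X$, so that $\theta_0\asymp X^{-1/2}$. Consider $\theta=\theta_0+y/N$ with $|y|\le X^{1/4}$. Then $\delta(\theta)-\delta(\theta_0)=O(X^{-m-1/4})$, so $\delta(\theta)$ lies in the window for large $X$.

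On the window, $\Phi_e=O(1)$ and $N\delta^K=O(\delta^{M+1})$. Lemma 5 and (3) give
$$|L_N(i\theta)|=1-\varepsilon\delta^M\big(\Phi_e+O(1/X)\big).$$
Also $d(i\theta)\to-1$ and $(b'/b)(i\theta)=-4+O(X^{-1/2})$. Integrating this logarithmic derivative and using (3), we obtain
$$L_N(i\theta_0+iy/N)=L_N(i\theta_0)\exp(-i\gamma y)(1+o(1)),$$
uniformly for $|y|\le X^{1/4}$.

As $y$ runs through $[-1,1]$, the argument changes by $2\gamma+o(1)>2\pi$ in absolute value. So $L_N(i\theta_*)$ is real and positive for some $\theta_*$ with $|\theta_*-\theta_0|\le1/N$. The formula for $\eta$ follows. So does the convergence $L_N(i\theta_*+z/N)\to\exp(-\gamma z)$ for purely imaginary $z$.

Near $s=0$, each of $b$ and $g_\alpha$ has modulus at most $1+C|\operatorname{Re}s|$. Hence the functions $L_N(i\theta_*+z/N)$ are eventually holomorphic and uniformly bounded on each disc. Vitali's theorem extends the convergence to all of $\mathbb C$, locally uniformly. ∎

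### G. Proof of Theorem 3

Let $\mathbf T=\bigoplus_NT_N$, a bounded operator on a Hilbert space. Let $\mathcal D$ be $\{\operatorname{Re}s\ge0\}$ in continuous time, and $\{|s|\ge1\}$ in discrete time. Uniform exponential stability holds exactly when the spectrum of $\mathbf T$ avoids $\mathcal D$.

Put $a_s(z)=sI-zA_--A_0-z^{-1}A_+$. We use two classical facts [14, Ch. 6].

- (Gohberg–Feldman.) The matrices $sI-T_N$ are invertible for all large $N$, with uniformly bounded inverses, if and only if the semi-infinite Toeplitz operators with symbols $a_s(z)$ and $a_s(1/z)$ are both invertible.
- (Gohberg–Krein.) Such an operator is invertible if and only if its symbol factors as $U(1/z)V(z)$, where $U^{\pm1}$ and $V^{\pm1}$ have absolutely convergent Taylor series on the closed unit disc.

Comparing powers of $z$ shows that, for our symbols, $U$ and $V$ have degree at most one. The existence of a factorization is therefore a first-order statement over the reals. By Tarski's theorem [19], we can decide whether both factorizations exist for every $s\in\mathcal D$.

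If they do not, the answer is NO. If they do, uniform exponential stability is equivalent to asymptotic stability of every $T_N$. Its failure is then semidecidable, by testing the lengths one at a time.

It remains to show that uniform exponential stability is itself semidecidable. In discrete time, it holds if and only if, for some $k\ge1$,
$$\sup_N\max\big(\|T_N^k\|_1,\|T_N^k\|_\infty\big)<1,\tag{9}$$
where these are the induced $\ell^1$ and $\ell^\infty$ norms. Sufficiency follows from $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$. For necessity, each row and column of $T_N^k$ has at most $(2k+1)n$ nonzero entries, so both norms are at most $\sqrt{(2k+1)n}\,\|T_N^k\|$.

Up to a shift, a block row or column of $T_N^k$ depends only on its distances to the two ends, truncated at $k$. The supremum in (9) is thus attained for some $N\le2k+1$, and (9) is decidable for each $k$.

In continuous time, the compact spectrum of $\mathbf T$ avoids $\mathcal D$ if and only if $I+\mathbf T/h$ has spectral radius below $1$ for some integer $h\ge1$. The matrices $I+T_N/h$ again form a chain, so we can search over $h$ and $k$.

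Running the searches for a positive and a negative answer in parallel gives a decision procedure. ∎
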